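# A SHORT PROOF OF CONVERGENCE FOR METHODS MINIMIZING THE SAVAGE FUNCTION

Claude

*Autonomous unpublished manuscript*

*The three convergence theorems of Godonoaga, Blanutsa and Chumakov on minimizing Savage's regret function are given one short proof, under their original step-size conditions. The setting has finitely many states of nature, a compact convex decision set in Euclidean space, convex losses and constraints with bounded subgradients, and at least one feasible decision. The proof follows the iterates backwards and quotes no convergence result.*

**Keywords:** *minimax regret, Savage function, subgradient projection, convergence.*

Savage's criterion [1] selects a decision whose largest regret over the states of nature is smallest. Evaluating a regret requires the optimal loss in the corresponding state, which is usually unknown. Godonoaga, Blanutsa and Chumakov [2] estimate these losses by subgradient processes that run alongside the main one. They prove three convergence theorems: without functional constraints, with a fixed constraint tolerance, and with a vanishing tolerance.

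The underlying method is classical [3, 4], as is Polyak's device of switching between the objective and the constraint [5]. Inexact subgradients are treated in [6, 7]. The usual convergence proof runs forwards in two stages: the iterates enter a neighborhood of the optimal set, and afterwards they cannot move far from it. This is the plan of [2], and also of the recent constant-step analysis [8, Theorems 2 and 5]. We replace the two stages by one implication, which passes from an iterate to its predecessor. It covers the internal processes, the external process and all three theorems.

Let $U\subset E^n$ be nonempty, compact and convex. Let $r_i(u)=r(u,Q_i)$ be the loss in the state $Q_i$, $i=1,\dots,m$. Constraints $F_j(u)\le0$, $j=1,\dots,t$, are combined into $F=\max_jF_j\le 0$; when there are none, we put $F\equiv0$. The functions $r_i$ and $F$ are convex and continuous on $U$, and the feasible set $D=\{u\in U:F(u)\le0\}$ is nonempty. Define

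$$r_i^*=\min_{D}r_i,\qquad R_S(u)=\max_i\,[r_i(u)-r_i^*],\qquad R_S^*=\min_D R_S .$$

Let $U_i^*$ and $U^*$ be the sets of minimizers of $r_i$ and $R_S$ on $D$. They are nonempty and compact.

As in [2], subgradients exist at every point of $U$, and all subgradients considered below have norm at most a constant $C>0$. In particular, the subgradient inequality shows that each $r_i$, and hence $R_S$, is $C$-Lipschitz on $U$.

A *process* with convex objectives $f_k$, steps $h_k\ge0$ and tolerances $\tau_k>0$ starts at any $x^0\in U$ and continues by

$$x^{k+1}=\Pi_U(x^k-h_k\eta^k),\qquad g^k\in\begin{cases}\partial F(x^k),& F(x^k)>\tau_k,\\ \partial f_k(x^k),& F(x^k)\le\tau_k.\end{cases}\tag{1}$$

Here $\Pi_U$ is the Euclidean projection, $\eta^k=g^k/\|g^k\|$ if $g^k\ne0$, and $\eta^k=0$ otherwise.

The method of [2] consists of $m+1$ such processes, each with its own steps. The $i$-th *internal* process $u_{(i)}^k$ has the fixed objective $r_i$. The *external* process $u^k$ has the objectives

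$$R_S^k(u)=\max_i\,[r_i(u)-r_i(u_{(i)}^k)].$$

The tolerances $\tau_k$ are denoted $\bar\varepsilon_k$ in [2]. We allow them to differ between processes.

**Theorem 1.** *Let $F\equiv0$, and let the steps of each process satisfy*

$$h_k\to0,\qquad \sum_k h_k=\infty.\tag{2}$$

*Then*

$$\operatorname{dist}(u^k,U^*)\to0,\qquad R_S^k(u^k)\to R_S^*.\tag{3}$$

We prove two lemmas for general $F$, so that they also serve in the constrained case. Call a process *$\delta$-admissible* if

$$Ch_k\le\tau_k\le\delta\ \text{ for all large }k,\qquad\sum_k h_k\tau_k=\infty .$$

**Lemma 1.** *Let $f$ be continuous on $U$, with minimum $f^*$ on $D$ attained on the set $X^*$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If a process (1) is $\delta$-admissible and $|f_k-f|\le\delta$ on $U$ for all large $k$, then $\operatorname{dist}(x^k,X^*)\le\varepsilon$ for all large $k$.*

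**Proof of Lemma 1.** The continuous function $\max\{f-f^*,F\}$ is positive on $U\setminus X^*$. By compactness, there is $\delta\in(0,C\varepsilon/2]$ such that

$$\max\{f(u)-f^*,F(u)\}>3\delta\quad\text{whenever }u\in U,\ \operatorname{dist}(u,X^*)\ge\varepsilon/2.\tag{4}$$

Let the inequalities in the hypotheses hold for $k\ge K$, and put $d_k=\operatorname{dist}(x^k,X^*)$. We claim that, for $k\ge K$,

$$d_{k+1}>\varepsilon\quad\Longrightarrow\quad d_k^2\ge d_{k+1}^2+h_k\tau_k/C.\tag{5}$$

Suppose $d_{k+1}>\varepsilon$. The projection is nonexpansive, so $\|x^{k+1}-x^k\|\le h_k\le\varepsilon/2$, and (4) applies to $x^k$. Let $p$ be a point of $X^*$ nearest to $x^k$. The subgradient inequality gives

$$(g^k,x^k-p)\ge\begin{cases}F(x^k)-F(p)>\tau_k,& F(x^k)>\tau_k,\\ f(x^k)-f^*-2\delta>\tau_k,& F(x^k)\le\tau_k.\end{cases}$$

The first line uses $F(p)\le0$. In the second, $F(x^k)\le\tau_k\le\delta$, so (4) forces $f(x^k)-f^*>3\delta$. Thus $g^k\ne0$ and $(\eta^k,x^k-p)\ge\tau_k/C$. Since $h_k\le\tau_k/C$,

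$$d_{k+1}^2\le\|x^k-h_k\eta^k-p\|^2\le d_k^2-2h_k\tau_k/C+h_k^2\le d_k^2-h_k\tau_k/C,$$

which proves (5).

The conclusion of (5) implies $d_k>\varepsilon$, which is its hypothesis one step earlier. So if $d_N>\varepsilon$ for some $N>K$, then (5) applies successively to $k=N-1,\dots,K$ and gives

$$\sum_{k=K}^{N-1}h_k\tau_k\le Cd_K^2 .$$

The series diverges, so this holds for only finitely many $N$. ∎

Any smaller positive $\delta$ has the same property, since decreasing $\delta$ strengthens the hypotheses.

**Lemma 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that, if all $m+1$ processes are $\delta$-admissible, then for all large $k$*

$$\operatorname{dist}(u^k,U^*)\le\varepsilon,\qquad |R_S^k(u^k)-R_S^*|\le2C\varepsilon .$$

**Proof of Lemma 2.** Take $\delta_0\le C\varepsilon$ from Lemma 1 for $R_S$ and accuracy $\varepsilon$. Take $\delta_i$ from Lemma 1 for $r_i$ and accuracy $\delta_0/C$. Put $\delta=\min\{\delta_0,\dots,\delta_m\}$.

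For large $k$, each $u_{(i)}^k$ is within $\delta_0/C$ of $U_i^*$, so $|r_i(u_{(i)}^k)-r_i^*|\le\delta_0$. Corresponding terms in the maxima defining $R_S^k$ and $R_S$ then differ by at most $\delta_0$, whence $|R_S^k-R_S|\le\delta_0$ on $U$. Lemma 1 now gives $\operatorname{dist}(u^k,U^*)\le\varepsilon$ for large $k$, and therefore $|R_S^k(u^k)-R_S^*|\le\delta_0+C\varepsilon\le2C\varepsilon$. ∎

**Proof of Theorem 1.** When $F\equiv0$, the iterates do not depend on the tolerances. Given $\delta>0$, we may therefore take $\tau_k\equiv\delta$, and (2) makes every process $\delta$-admissible. So Lemma 2 applies for every $\varepsilon>0$. ∎

We turn to general $F$, for which [2] gives two ways of choosing the tolerance. No Slater condition is assumed.

**Case A.** The tolerance is fixed.

**Theorem 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that, if each process has a constant tolerance in $(0,\delta]$ and steps satisfying (2), then $\operatorname{dist}(u^k,U^*)<\varepsilon$ for all but finitely many $k$.*

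**Proof of Theorem 2.** Take $\delta$ from Lemma 2 for $\varepsilon/2$. By (2), every process is $\delta$-admissible. ∎

**Case B.** The tolerance tends to zero.

**Theorem 3.** *Let each process satisfy*

$$\tau_k\to0,\qquad h_k/\tau_k\to0,\qquad\sum_kh_k\tau_k=\infty .$$

*Then (3) holds.*

**Proof of Theorem 3.** Every process is $\delta$-admissible for every $\delta>0$, so Lemma 2 applies for every $\varepsilon>0$. ∎

**Remark.** The proofs use $h_k\to0$ in Theorem 2, and $h_k/\tau_k\to0$ in Theorem 3, only to obtain $Ch_k\le\tau_k$ for large $k$. This weaker condition can replace them. In particular, Theorem 2 allows constant steps $0<h\le\tau/C$.

**Remark.** The internal processes of [2] observe the constraint, which is why $r_i^*$ is a minimum over $D$. To measure regret against $\min_U r_i$ instead, run the internal processes with $F\equiv0$. The proofs are unchanged, because Lemma 1 is applied to each process separately.

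**Remark.** The ingredients of Lemma 1 are known. The estimate of $d_{k+1}^2$ is the basic inequality of the subgradient method [3, 4]. Treating both kinds of step through one tolerance is standard for switching methods [9]. The function in (4) is the improvement function of constrained nonsmooth optimization [10]. Looking back from a given iterate is also familiar; see, for example, the last-visit times in [11]. What is contributed here is the reduction of all three theorems to (5), which contains both stages of the forward argument.

**Conclusions.** In [2], the proof extracts a subsequence near the optimal set and then controls the excursions between its terms. An angle condition is checked separately for each theorem. The convergence of the internal processes is quoted, and the variant of the key lemma needed for Theorem 3 is stated without proof. The argument above needs no subsequence, excursion analysis or angle condition, and it includes the internal processes and the variable tolerance. Its only case distinction is the one made by the algorithm in (1).

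**References**

1. Savage L.J. The theory of statistical decision. *J. Amer. Statist. Assoc.* 1951. **46**. P. 55–67.
2. Godonoaga A.F., Blanutsa S.A., Chumakov B.M. Methods for minimizing the Savage function with various constraints. *Cybernetics and Computer Technologies.* 2024. No. 1. https://doi.org/10.34229/2707-451X.24.1.2
3. Ermoliev Yu.M. Stochastic programming methods. Moscow: Nauka, 1976. (in Russian)
4. Shor N.Z. Nondifferentiable optimization and polynomial problems. Boston: Kluwer, 1998.
5. Polyak B.T. A general method of solving extremum problems. *Soviet Math. Dokl.* 1967. **8**. P. 593–597.
6. Larsson T., Patriksson M., Strömberg A.-B. On the convergence of conditional ε-subgradient methods for convex programs and convex–concave saddle-point problems. *European J. Oper. Res.* 2003. **151** (3). P. 461–473.
7. Kiwiel K.C. Convergence of approximate and incremental subgradient methods for convex optimization. *SIAM J. Optim.* 2004. **14** (3). P. 807–840.
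8. Dwork N., Tsao C., Balbás J., Coleman C., Pauly J.M. Bounds on the distance of subgradient trajectories to the optimal set. 2026. arXiv:2611.31773.
9. Bayandina A., Dvurechensky P., Gasnikov A., Stonyakin F., Titov A. Mirror descent and convex optimization problems with non-smooth inequality constraints. 2017. arXiv:1710.06612.
10. Sagastizábal C., Solodov M. An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. *SIAM J. Optim.* 2005. **16** (1). P. 146–169.
11. Beretta G., Cesari T., Colomboni R., Paudice A. A minimax analysis of the last iterate of the subgradient method in finite dimension. 2026. arXiv:2607.15980.
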